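# Bootstrap Breakdown of Asymptotic Total Variation Tests for Copulas

Claude

*Autonomous unpublished manuscript*

The asymptotic total variation test of Fermanian, Radulović and Wegkamp maximizes the empirical copula process over $L_n$ disjoint boxes. Its bootstrap calibration was justified for $L_n$ of order $(\log n)^\gamma$, $\gamma<1$. We show that this range cannot be extended beyond $n^{1/3}$, up to logarithms. For every bivariate copula with a smooth positive density on the closed square, the bootstrap p-value tends to one under the null hypothesis whenever $n^{1/3}(\log n)^{8/3}\ll L_n\le n^{1-\varepsilon}$. Yet the Gaussian approximation of the statistic remains valid up to $n^{1/2-\varepsilon}$. The exponent $1/3$ is exact when the sides of the boxes are at most a constant multiple of $L_n^{-1/2}$. For unrestricted boxes we place the critical exponent between $1/4$ and $1/3$. Under independence, and for $1\ll L_n\le n^{1-\varepsilon}$, the ratio of the unrestricted bootstrap statistic to the original one tends to one if and only if $L_n=o(n^{1/2})$.

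*AMS subject classifications:* Primary 62G09, 62G10; secondary 60G15, 62H05.

*Keywords:* Bootstrap inconsistency, copula, empirical copula process, Gaussian comparison, goodness-of-fit test.

## 1. Introduction

This paper gives a limit on the number of boxes that a bootstrap goodness-of-fit test for copulas can use. Let $\mathbb C_n$ be the empirical copula of $n$ independent bivariate observations with copula $C$, and let $\mathbb C_n^*$ be that of a sample drawn from them with replacement. Put
$$\mathbb Z_n=\sqrt n(\mathbb C_n-C),\qquad \mathbb Z_n^*=\sqrt n(\mathbb C_n^*-\mathbb C_n).$$
Fermanian, Radulović and Wegkamp (2015), henceforth FRW, introduced the asymptotic total variation (ATV) statistic and its bootstrap version,
$$\mathbb T_n=\sup_{B_1,\dots,B_{L_n}}\sum_{i=1}^{L_n}|\mathbb Z_n(B_i)|,\qquad \mathbb T_n^*=\sup_{B_1,\dots,B_{L_n}}\sum_{i=1}^{L_n}|\mathbb Z_n^*(B_i)|,\tag{1.1}$$
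where the boxes are disjoint. They proved that the conditional law of $\mathbb T_n^*$ estimates the law of $\mathbb T_n$ when $L_n$ is of order $(\log n)^\gamma$, $0<\gamma<1$, although the process has no weak limit on this growing index set.

Later work suggests that many more boxes are allowed. For sums of independent terms, Chernozhukov, Chetverikov and Kato (2016) and Cattaneo, Masini and Underwood (2026) give bootstrap couplings for suprema of growing complexity. These are sufficient conditions, and they reach $\mathbb Z_n$ only through its linearization, whose remainder is about $n^{-1/4}$ (Stute, 1984; Segers, 2012). On the negative side, the bootstrap fails for some statistics built on nearest neighbors (Abadie and Imbens, 2008; Lin and Han, 2024). For copulas, Kojadinovic and Stemikovskaya (2019) find it less accurate than other resampling schemes in simulations. We know of no earlier inconsistency result for the ATV test.

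Our main result is that, for smooth positive copula densities, the size of the test tends to zero once $L_n$ exceeds $n^{1/3}$ by a logarithmic factor, and up to $L_n=n^{1-\varepsilon}$. At the threshold, a box of area $1/L_n$ still holds about $n^{2/3}$ observations, and the Gaussian approximation of $\mathbb T_n$ is accurate. The cause is that the resample is ranked anew. This moves the edges of each box by about $n^{-1/2}$ and adds noise along them.

It would not be enough to show that the processes $\mathbb Z_n$ and $\mathbb Z_n^*$ have different laws, since the test uses a single functional of them. Near the threshold, both statistics in (1.1) are of order $\sqrt{L_n}$ and their ratio tends to one. We must therefore separate the values of two random packing problems at a lower order, without knowing either value or the shape of the optimal boxes. The tool is a strict form of the Sudakov–Fernique comparison, Proposition 11.

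Section 2 states the results for a simple null hypothesis, and Section 3 treats parametric hypotheses. Section 4 explains the exponents informally. The proofs are in Section 5, and the appendix states the published results that they use.

## 2. The Range of Validity of the Test

**Notations.** The observations $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^2$ have continuous margins. Their empirical distribution function is $\mathbb H_n$, with margins $\mathbb F_{n,j}$, and $\mathbb C_n(u)=\mathbb H_n(\mathbb F_{n,1}^-(u_1),\mathbb F_{n,2}^-(u_2))$. Stars denote bootstrap quantities, and $\mathbb P^*,\mathbb E^*$ are conditional on the sample. The symbols $\mathbb P$ and $O_P$ refer to the joint law of sample and resample under the null hypothesis.

A box is a set $B=I\times J\subset(0,1]^2$, where $I,J$ are intervals of the form $(s,t]$. Lebesgue measure is written $|\cdot|$. For a function $z$ on $[0,1]^2$, $z(B)$ is its rectangular increment over $B$. We extend this by linearity to $z(f)$ for step functions $f$, that is, finite linear combinations of indicators of boxes. Let $\mathcal F_L$ be the class of functions $\sum_i\sigma_i\mathbf 1_{B_i}$, with $\sigma_i=\pm1$ and at most $L$ disjoint boxes. It contains $0$.

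**Assumptions.** We use three conditions.

- **(A1)** $C$ has a density $c$ that is infinitely differentiable and strictly positive on $[0,1]^2$.
- **(A2)** $L_n\to\infty$, and $L_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$.
- **(A3)** A box is *admissible* if its corners lie in $\Gamma_n^2$ and both its sides have length at most $h_n$. Here $L_n^{-1/2}\le h_n\le1$, and $\Gamma_n$ is either $[0,1]$ or the set of multiples of $n^{-1/2}$ in $[0,1]$, with or without $0$.

Let $\mathcal A_n\subset\mathcal F_{L_n}$ consist of the functions built from admissible boxes. From now on,
$$\mathbb T_n=\sup_{f\in\mathcal A_n}\mathbb Z_n(f),\qquad \mathbb T_n^*=\sup_{f\in\mathcal A_n}\mathbb Z_n^*(f).$$

**Remark.** The choice $\Gamma_n=[0,1]$, $h_n=1$ gives (1.1), and we call it *unrestricted*. The grid with $h_n=1$ gives the statistic $\widetilde{\mathbb T}_n$ that FRW propose for computation. Condition (A1) implies their condition (C1). It holds for the independence and Frank copulas, the two null hypotheses of their Table 1. It excludes copulas with unbounded densities, such as those of Clayton and Gumbel.

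The test of level $\alpha\in(0,1)$ rejects when $p_n=\mathbb P^*\{\mathbb T_n^*\ge\mathbb T_n\}$ is at most $\alpha$. Following FRW, we measure the bootstrap error by
$$d_n=\mathbb E\Big[\sup_g\big|\mathbb E g(\mathbb T_n)-\mathbb E^*g(\mathbb T_n^*)\big|\Big]\in[0,2],$$
where $g:\mathbb R\to[-1,1]$ has Lipschitz constant at most one. Their Corollary 3 states that $d_n\to0$ for $L_n$ of order $(\log n)^\gamma$. Set
$$\Delta_n=L_n^{3/4}n^{-1/4}.$$

**Theorem 1.** *Assume (A1)–(A3) and*
$$\frac{L_n}{n^{1/3}(\log n)^{8/3}}\to\infty.\tag{2.1}$$
*Then, for every deterministic sequence $\gamma_n=o(\Delta_n/\log^2n)$,*
$$\mathbb P\{\mathbb T_n^*>\mathbb T_n+\gamma_n\}\to1 .$$
*Moreover, $p_n\to1$ in probability and $d_n\to2$.*

Condition (2.1) says that $\Delta_n/\log^2n\to\infty$. The size of the test thus tends to zero at every nominal level, and so does its power against any contiguous alternative. The next result goes in the other direction.

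**Theorem 2.** *Assume (A1)–(A3) and put $r_n=L_n(h_n\log n)^{1/2}n^{-1/4}$. Then $\mathbb T_n^*-\mathbb T_n=O_P(1+r_n)$. Furthermore:*

*(i) if $r_n\to0$, then $d_n\to0$;*

*(ii) if $r_nh_nL_n^{1/2}\to0$, then $p_n$ converges in law to the uniform distribution on $[0,1]$.*

When $h_n=O(L_n^{-1/2})$, $r_n$ is of order $\Delta_n(\log n)^{1/2}$, and the two theorems match up to logarithms.

**Corollary 3.** *Assume (A1)–(A3) with $h_n=O(L_n^{-1/2})$. For every $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}\big(\mathbb P\{p_n\le\alpha\},\,d_n\big)=\begin{cases}(\alpha,0)&\text{if }L_n=o\big(n^{1/3}(\log n)^{-2/3}\big),\\ (0,2)&\text{if (2.1) holds.}\end{cases}$$

**Remark.** For $h_n=1$, Theorem 2 gives $d_n\to0$ when $L_n=o(n^{1/4}(\log n)^{-1/2})$, and asymptotically exact size when $L_n=o(n^{1/6}(\log n)^{-1/3})$. We do not close the gap between these ranges and (2.1). The obstacle is that we cannot control how elongated the optimal boxes are.

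The failure in Theorem 1 occurs before the Gaussian approximation breaks down. Let $\mathbb B$ be a $C$-Brownian bridge, with margins $\mathbb B_1(t)=\mathbb B(t,1)$ and $\mathbb B_2(t)=\mathbb B(1,t)$. Write $C_j=\partial C/\partial u_j$, and let
$$\mathbb G(u)=\mathbb B(u)-C_1(u)\mathbb B_1(u_1)-C_2(u)\mathbb B_2(u_2),\qquad S_n=\sup_{f\in\mathcal A_n}\mathbb G(f).$$

**Proposition 4.** *Assume (A1) and (A2), with unrestricted boxes. On a suitable probability space, $\mathbb T_n=S_n+O_P(L_nn^{-1/2+\eta})$ for every $\eta>0$.*

Under independence, we can also say exactly when the bootstrap gets the leading order of the unrestricted statistic right.

**Theorem 5.** *Let $C(u)=u_1u_2$ and assume (A2), with unrestricted boxes. Then $\mathbb T_n^*/\mathbb T_n\to1$ in probability if and only if $L_n=o(n^{1/2})$. If $L_n/n^{1/2}\to\infty$, then*
$$\sqrt3-o_P(1)\le \mathbb T_n^*/\mathbb T_n\le\sqrt5+o_P(1).$$

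## 3. Parametric hypothesis

To test whether $C$ belongs to a family $\{C_\theta\}$ with densities $c_\theta$, FRW replace $\mathbb Z_n$ and $\mathbb Z_n^*$ by
$$\mathbb Y_n=\mathbb Z_n-\sqrt n(C_{\hat\theta}-C),\qquad \mathbb Y_n^*=\mathbb Z_n^*-\sqrt n(C_{\hat\theta^*}-C_{\hat\theta}).$$
Let $\widehat{\mathbb T}_n$ and $\widehat{\mathbb T}_n^*$ be the suprema of these processes over $\mathcal A_n$.

- **(A4)** $C=C_{\theta_0}$, and $\int|c_\theta-c_{\theta_0}|=O(\|\theta-\theta_0\|)$ as $\theta\to\theta_0$. Both $\hat\theta-\theta_0$ and $\hat\theta^*-\theta_0$ are $O_P(n^{-1/2})$.

This holds for the Frank family with any estimator that satisfies condition (C3) of FRW.

**Corollary 6.** *Under (A1)–(A4) and (2.1), all conclusions of Theorem 1 hold for $\widehat{\mathbb T}_n$ and $\widehat{\mathbb T}_n^*$.*

## 4. Heuristics

This section is not used in the proofs. Let $q$ and $q^*$ be the coordinatewise quantile maps of the sample and the resample. For uniform margins, and with $\mathbb G^*$ an independent copy of $\mathbb G$,
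$$\mathbb Z_n\approx\mathbb G\circ q,\qquad \mathbb Z_n^*\approx\mathbb G^*\circ q^*+(\mathbb G\circ q^*-\mathbb G\circ q).$$
The term in parentheses has no counterpart in $\mathbb Z_n$. It corresponds to the remainder $R_{n,3}^*$ in FRW.

A box of area $1/L_n$ has an edge of length at least $L_n^{-1/2}$. Moving this edge by $n^{-1/2}$ produces noise of size at least $(nL_n)^{-1/4}$. The noise is centered, but a supremum can profit from it by adjusting each edge. Over $L_n$ boxes the gain is $\Delta_n$, whereas $S_n$ has bounded variance. This gives the exponent $1/3$.

When $L_n\gg n^{1/2}$, one can use boxes thinner than the displacement. The three Gaussian terms in $\mathbb Z_n^*$ are then nearly independent, which explains the factor $\sqrt3$.

## 5. Proofs

The statistics depend only on ranks, so we take the margins to be uniform and set all quantile functions equal to $0$ at $0$. We assume (A1)–(A3), write $L=L_n$, and take $n$ large. The letter $K$ denotes constants that depend only on $C$ and may change from line to line. Let $\underline c=\min c$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(C)$. This norm is equivalent to the Lebesgue $L^2$ norm. Facts (G1)–(G4) are stated in Appendix A.

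### 5.1. Proof of preliminary results

Call a centered Gaussian field $Y$ on $[0,1]^2$ *dominated* if it vanishes on the two axes and $\operatorname{Var}Y(f)\le K\|f\|^2$ for all step functions $f$. Such a field has a continuous version, which we always use. By (G2), its supremum over any subset of $\mathcal F_\ell$ has variance at most $K$, whatever $\ell$.

**Lemma 7.** *Let $Y$ be dominated.*

*(a) For all $\ell\ge1$ and $s>0$,*
$$\mathbb E\sup\{|Y(f-g)|:\ f,g\in\mathcal F_\ell,\ \|f-g\|^2\le s\}\le K\sqrt\ell\,s^{1/4}.$$
*In particular, $\mathbb E(\sup_{\mathcal F_\ell}Y)^2\le K\ell$.*

*(b) With probability at least $1-K/n$, all boxes $B$ satisfy*
$$|Y(B)|\le K\{\operatorname{Var}Y(B)\,\log n\}^{1/2}+1/n .$$

*Proof.* We count the partitions produced by decision trees, in the spirit of Leboeuf, LeBlanc and Marchand (2020). Apply Proposition 13 and make at most four more cuts in each cell. This shows that each $f\in\mathcal F_\ell$ is computed by a binary tree with $N\le K\ell$ leaves, questions of the form "$x_j\le t$?", and leaf values in $\{-1,0,1\}$. By adding trivial cuts we may use the same $N$ for all $f$.

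Fix $m$ points. At any node, the set of points sent to the left is determined by the direction of the cut and the size of that set. The values of $f$ at the $m$ points are therefore determined by the shape of the tree, the directions, the leaf values and the numbers of points in the leaves. There are at most $24^N\binom{m+N}{N}$ possibilities, which is less than $2^m$ for $m=16N$.

Hence the sets $\{f=1\}$ and $\{f=-1\}$ belong to a class of VC dimension at most $K\ell$. By (G4), the metric entropy of $\mathcal F_\ell$ at radius $t\le2$ is at most $K\ell\log(4/t)\le K\ell/t$. Now (a) follows from (G3).

For (b), round the corners of $B$ down to multiples of $n^{-8}$ to get $\bar B$. By (a), $\mathbb E\sup_B|Y(B)-Y(\bar B)|\le Kn^{-2}$. The standard deviations of $Y(B)$ and $Y(\bar B)$ differ by at most $Kn^{-4}$. Apply Markov's inequality to the supremum, and a Gaussian union bound to the polynomially many boxes $\bar B$. ∎

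Let $\mathcal N\subset L^2(C)$ be the closed subspace of additive functions $\nu=\nu_0+\nu_1(x_1)+\nu_2(x_2)$. We take $\nu_0$ constant and $\nu_1,\nu_2$ centered, so that $\|\nu_j\|\le K\|\nu\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathcal N^\perp$. Since $\|\Pi f\|$ is the distance from $f$ to $\mathcal N$, comparison with Lebesgue measure gives
$$\|\Pi\mathbf 1_{I\times J}\|^2\ge\underline c\,|I|(1-|I|)\,|J|(1-|J|).\tag{5.1}$$

Extend $\mathbb B$ to $L^2(C)$ and put $\mathbb W(f)=\mathbb B(\Pi f)$. This field is dominated, has variance $\|\Pi f\|^2$, and is independent of $(\mathbb B_1,\mathbb B_2)$. Define
$$m_n=\mathbb E\sup_{f\in\mathcal A_n}\mathbb W(f).$$

**Lemma 8.** *The field $\mathbb G$ is dominated, and*
$$\mathbb E\sup_{\ell\ge1}\sup_{f\in\mathcal F_\ell}|\mathbb G(f)-\mathbb W(f)|\le K.$$
*There is $\kappa_1>0$, depending only on $C$, such that $\kappa_1\sqrt L\le m_n\le K\sqrt L$.*

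*Proof.* We have $\mathbb G(x)=\mathbb B(g_x)$ with $g_x(y)=\mathbf 1\{y\le x\}-\sum_jC_j(x)\mathbf 1\{y_j\le x_j\}$. Let $g_B$ be the increment of $x\mapsto g_x$ over $B$. Then $g_B-\mathbf 1_B\in\mathcal N$, so $\mathbb G(B)-\mathbb W(B)=\mathbb B(g_B-\Pi g_B)$. The standard deviation of this variable is the supremum of $\langle g_B,\nu\rangle$ over centered $\nu\in\mathcal N$ of norm one.

For $\nu=\nu_1(y_1)$, put $\tilde\nu(y_2)=\int_0^1\nu_1(y_1)c(y)\,dy_1$. Then
$$\langle g_x,\nu\rangle=\int_{y\le x}\nu_1(y_1)c(y)\,dy-C_1(x)\int_0^{x_1}\nu_1-C_2(x)\int_0^{x_2}\tilde\nu .$$
In the mixed derivative with respect to $x$, the two terms $c\nu_1$ cancel. What remains is
$$-\partial_1c(x)\int_0^{x_1}\nu_1-\partial_2c(x)\int_0^{x_2}\tilde\nu-c(x)\tilde\nu(x_2),$$
which is bounded by $K\|\nu_1\|$. The case $\nu=\nu_2$ is symmetric. So $\mathbb G(B)-\mathbb W(B)$ has standard deviation at most $K|B|$, and $\mathbb G$ is dominated.

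The sum of $|(\mathbb G-\mathbb W)(B)|$ over the dyadic squares of one generation has mean at most $K$, and increases with the generation. By continuity, its limit bounds the supremum in the statement.

The upper bound on $m_n$ is Lemma 7(a). For the lower bound, take $\lceil L/2\rceil$ disjoint admissible squares with side between $L^{-1/2}/2$ and $L^{-1/2}$, and apply (5.1) to each. ∎

Next we couple the sample and two conditionally independent resamples, marked $*$ and $**$, with Gaussian fields. For a univariate bootstrap approximation at a similar rate, see Csörgő, Horváth and Kokoszka (2000). Write $\alpha_n=\sqrt n(\mathbb H_n-C)$, $\alpha_n^*=\sqrt n(\mathbb H_n^*-\mathbb H_n)$ and $q(u)=(\mathbb F_{n,1}^-(u_1),\mathbb F_{n,2}^-(u_2))$, and define $q^*$ in the same way from the resample.

**Proposition 9.** *For each $n$ there is a construction with three independent $C$-Brownian bridges $\mathbb B,\mathbb B^*,\mathbb B^{**}$ such that, for every $\eta>0$,*
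$$\|\alpha_n-\mathbb B\|_\infty+\|\alpha_n^*-\mathbb B^*\|_\infty+\|\alpha_n^{**}-\mathbb B^{**}\|_\infty=O_P(n^{-1/2+\eta}).\tag{5.2}$$
*Up to uniform errors of the same order,*
$$\mathbb Z_n=\mathbb G\circ q,\qquad \mathbb Z_n^*=\mathbb G^*\circ q^*+\mathbb G\circ q^*-\mathbb G\circ q,\tag{5.3}$$
*where $\mathbb G^*$ is built from $\mathbb B^*$. The same holds for $\mathbb Z_n^{**}$.*

*Proof.* First let the sample be uniform on the square. Let $M_i,M_i'$ be the multinomial weights of the two resamples. The three empirical processes are $\sum_iv_{ri}(\mathbf 1\{\mathbf X_i\le x\}-x_1x_2)$, $r=0,1,2$, where
$$v_{0i}=n^{-1/2},\qquad v_{1i}=n^{-1/2}(M_i-1),\qquad v_{2i}=n^{-1/2}(M_i'-1).$$
The Gram matrix $R_n$ of $v_0,v_1,v_2$ is $\mathrm{Id}+O_P(n^{-1/2})$. Indeed, $v_0$ is a unit vector orthogonal to the other two. The squared lengths of $v_1,v_2$ have mean $1-1/n$ and variance at most $2/n$, and their inner product has second moment at most $1/n$.

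Condition on the weights and group the observations by the value of $(M_i,M_i')$. With probability tending to one, all weights are at most $\log n$, so there are at most $(1+\log n)^2$ groups. Apply Theorem 12 independently in each group. A group $\gamma$ of size $n_\gamma$ receives a bridge $\beta_\gamma$, and with probability tending to one every group has its centered counting process within $K\log^2n$ of $\sqrt{n_\gamma}\beta_\gamma$. For $n_\gamma=1$ any bridge will do.

The three processes are therefore within $O_P(n^{-1/2}\log^5n)$ of $\sum_\gamma v_{r\gamma}\sqrt{n_\gamma}\beta_\gamma$, where $v_{r\gamma}$ is the value of $v_r$ on group $\gamma$. Given the weights, this triple is Gaussian, with covariance $R_n$ times that of a bridge. Multiplying it by $R_n^{-1/2}$ gives three independent bridges, at a further cost $O_P(n^{-1/2})$. If $R_n$ is singular, we use three new independent bridges.

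To pass to a general $C$, we show that
$$C(x)=\sum_{i\ge1}\pi_i\,G_{i1}(x_1)G_{i2}(x_2),\tag{5.4}$$
with continuous distribution functions $G_{ij}$ and weights $\pi_i\ge0$ that decay faster than any power of $i$.

Expand $c=\sum_ia_i\,e_i(x_1)\tilde e_i(x_2)$ in products of shifted Chebyshev polynomials, ordered by total degree. These polynomials are bounded by one, and the $a_i$ decay faster than any power by (A1). Choose $i_0$ with $t=\sum_{i>i_0}|a_i|<\underline c/2$. The polynomial $\sum_{i\le i_0}a_ie_i\tilde e_i-t$ is strictly positive on the square. Its coefficients in the tensor Bernstein basis of degree $p$ are within $O(1/p)$ of its values on the grid of mesh $1/p$, so they are positive for large $p$. For $i>i_0$, with $s_i=\operatorname{sign}a_i$,
$$a_ie_i\tilde e_i+|a_i|=\tfrac12|a_i|\{(1+e_i)(1+s_i\tilde e_i)+(1-e_i)(1-s_i\tilde e_i)\}.$$
Adding these expressions and normalizing each product gives (5.4).

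Cut the square into vertical strips of widths $\pi_i$. Rescale the $i$th strip to the unit square and apply $(G_{i1}^-,G_{i2}^-)$. This maps a uniform sample to a sample from $C$. The preimage of $\{y\le x\}$ is a union of boxes $B_i(x)$, one in each strip. A uniform bridge $\beta$ gives the $C$-bridge $\sum_i\beta(B_i(x))$, and the series converges uniformly because $\mathbb E\sup_x|\beta(B_i(x))|\le K\pi_i^{1/4}$.

The first $n^{\eta/2}$ strips contribute a coupling error $O_P(n^{-1/2+\eta/2}\log^5n)$. The other strips have total area $o(n^{-2})$ and, with probability tending to one, contain no observation. They contribute $O_P(1/n)$ to all six processes. This proves (5.2).

Finally, let $H$ be $\mathbb H_n$ or $\mathbb H_n^*$, with margins $F_j$, and let $z=\sqrt n(H-C)$, with margins $z_j$. For $x_j=F_j^-(u_j)$ we have $F_j(x_j)-u_j=O_P(n^{-1}\log n)$ uniformly. Thus $u_j=x_j+n^{-1/2}z_j(x_j)+O_P(n^{-1}\log n)$, and Taylor's formula gives
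$$\sqrt n\{H(x)-C(u)\}=z(x)-\sum_jC_j(x)z_j(x_j)+O_P(n^{-1/2}\log n).$$
Taking $z=\alpha_n$ and $z=\alpha_n+\alpha_n^*$, we obtain (5.3). ∎

For $0<\rho\le1$, a *$\rho$-map* is a map $\tau(x)=(\tau_1(x_1),\tau_2(x_2))$, where each $\tau_j$ is a piecewise linear increasing bijection of $[0,1]$ with slopes in $[e^{-\rho},e^\rho]$. Composition with $\tau$ preserves $\mathcal F_\ell$ and $\mathcal N$. Since $\log c$ is Lipschitz, a change of variables shows that it changes norms by a factor between $e^{-K\rho}$ and $e^{K\rho}$. Taking distances to $\mathcal N$, we get
$$e^{-K\rho}\|\Pi g\|\le\|\Pi(g\circ\tau)\|\le e^{K\rho}\|\Pi g\|.\tag{5.5}$$

Let $\mathbb W^*(f)=\mathbb B^*(\Pi f)$. For a deterministic map $\tau$, define
$$m_n(\tau)=\mathbb E\sup_{f\in\mathcal A_n}\{\mathbb W^*(f)+\mathbb W(f\circ\tau-f)\}.$$
Put $\rho_n=(L/n)^{1/3}\log n$ and $e_n=1+\rho_n\sqrt L$.

**Proposition 10.** *There are random $2\rho_n$-maps $\tau_n$ such that*
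$$\mathbb T_n=m_n+O_P(e_n),\qquad \mathbb T_n^*=m_n(\tau_n)+O_P(e_n),$$
*and, for $j=1,2$,*
$$\sup_t\big|\sqrt n(\tau_{n,j}(t)-t)-\mathbb B_j^*(t)\big|=o_P(1).\tag{5.6}$$

*Proof.* Let $N=\lceil L^{2/3}n^{1/3}\rceil$. Let $\Phi_j$ and $\Psi_j$ interpolate linearly, at the multiples of $1/N$, the functions
$$t+n^{-1/2}\mathbb B_j(t)\qquad\text{and}\qquad t+n^{-1/2}(\mathbb B_j+\mathbb B_j^*)(t).$$
By Lévy's modulus of continuity, their slopes are $1+O_P(\sqrt{N\log n/n})=1+o_P(\rho_n)$. So $\Phi=(\Phi_1,\Phi_2)$ and $\Psi=(\Psi_1,\Psi_2)$ are $\rho_n$-maps with probability tending to one. Otherwise we replace both by the identity. Set $\tau_n=\Psi\circ\Phi^{-1}$. Then $\tau_{n,j}(t)-t=(\Psi_j-\Phi_j)(\Phi_j^{-1}(t))$, which gives (5.6).

Take $\eta=\varepsilon/6$ in Proposition 9. Then $\|\Phi_j-\mathbb F_{n,j}\|_\infty$ and $\|\Psi_j-\mathbb F_{n,j}^*\|_\infty$ are $O_P(\sqrt{\log n/(nN)})$. The same bound follows for $\|\Phi^{-1}-q\|_\infty$ and $\|\Psi^{-1}-q^*\|_\infty$.

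By Lemma 7(b), (5.3) remains true with $\Phi^{-1},\Psi^{-1}$ in place of $q,q^*$, with error $O_P((nN)^{-1/4}\log n)$. Summed over $4L$ corners, this error is $O_P(\rho_n\sqrt L)$. By Lemma 8, we may then replace $\mathbb G,\mathbb G^*$ by $\mathbb W,\mathbb W^*$ at a cost $O_P(1)$. Hence, up to $O_P(e_n)$, the statistics $\mathbb T_n$ and $\mathbb T_n^*$ equal
$$\sup_{f\in\mathcal A_n}\mathbb W(f\circ\Phi)\qquad\text{and}\qquad\sup_{f\in\mathcal A_n}\big\{\mathbb W^*(f\circ\Psi)+\mathbb W\big((f\circ\tau_n-f)\circ\Phi\big)\big\}.$$

The fields $\mathbb W,\mathbb W^*$ are independent of each other and of $(\Phi,\Psi)$. Given $(\Phi,\Psi)$, both suprema have variance at most $K$. By (5.5) and (G1), their conditional means are within a factor $e^{K\rho_n}$ of $m_n$ and $m_n(\tau_n)$. These two numbers are at most $K\sqrt L$, which completes the proof. ∎

### 5.2. Proof of Theorem 1

Jensen's inequality gives $m_n(\tau)\ge m_n$. We need a lower bound on the difference when $\tau$ moves most points by about
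$$w=n^{-1/2}.$$
For $0<a<1/2$, let $E_j(\tau,a)$ be the set of $x\in[0,1]$ for which some $y\in[0,1]$ satisfies
$$|y-x|\le a\qquad\text{and}\qquad|\tau_j(y)-y|\notin[aw,\,w/a].$$

**Proposition 11.** *There is $b>0$, depending only on $C$, with the following property. For each $a\in(0,1/2)$ there is $\kappa(a)>0$ such that, for all large $n$ and every $2\rho_n$-map $\tau$ with $|E_1(\tau,a)|\le b$ and $|E_2(\tau,a)|\le b$,*
$$m_n(\tau)-m_n\ge\kappa(a)\,\Delta_n/\log^2n .$$

*Proof.* Write $E_j=E_j(\tau,a)$. Let $k=\lceil M\log n\rceil$, where $M\ge1$ depends on $a$ and $C$ and is chosen in Step 4. The constants $K$ do not depend on $a,b,M$ or $\tau$.

*Step 1: splitting the field.* Define $D:\mathcal H\to\mathcal H$ by $Dg=\Pi(g\circ\tau)-g$. Since composition with $\tau$ preserves $\mathcal N$, we have $D\Pi f=\Pi(f\circ\tau-f)$. The field in the definition of $m_n(\tau)$ therefore has variance $\|\Pi f\|^2+\|D\Pi f\|^2$.

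With $D^\top$ the adjoint of $D$, put $Q=(\mathrm{Id}+k^2D^\top D)^{-1}$. Then
$$0\le Q\le\mathrm{Id},\qquad \mathrm{Id}-Q\le k^2D^\top D.$$
Let $Y$ and $V$ be independent centered Gaussian fields with
$$\operatorname{Var}Y(f)=\langle Q\Pi f,\Pi f\rangle,\qquad \operatorname{Var}V(f)=\langle(\mathrm{Id}-Q)\Pi f,\Pi f\rangle .$$
Both are dominated and vanish on $\mathcal N$, and $Y+V$ has the law of $\mathbb W$.

The function $\varphi(t)=\mathbb E\sup_{\mathcal A_n}(Y+tV)$ is convex, and $\varphi(0)\le\varphi(1)=m_n$. For $t=(1+k^{-2})^{1/2}$, the variance of $(Y+tV)(f)$ is at most $\|\Pi f\|^2+\|D\Pi f\|^2$, for every step function $f$. By (G1) and convexity,
$$m_n(\tau)-m_n\ge\varphi(t)-\varphi(1)\ge\frac{\varphi(1)-\varphi(0)}{3k^2}.\tag{5.7}$$

It remains to bound $\varphi(1)-\varphi(0)$ below by a constant multiple of $\Delta_n$. If $\varphi(0)<m_n/2$, this follows from Lemma 8, since $\sqrt L\ge\Delta_n$. So we assume that
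$$\varphi(0)\ge\kappa_1\sqrt L/2.\tag{5.8}$$

*Step 2: $Y$ is small on thin boxes.* Call $\Sigma=I\times J$ a *slab* if $|I|\le w$ and $I$ is within distance $a/4$ of a point of $[0,1]\setminus E_1$, or if the same holds with the coordinates exchanged. We claim that every slab satisfies
$$\operatorname{Var}Y(\Sigma)\le\frac{K|\Sigma|}{ak}.\tag{5.9}$$

By symmetry, consider the first case. For large $n$ we have $w+kw/a\le a/2$. By induction, the first $k$ iterates under $\tau_1$ of any point of $I$ stay within distance $a$ of the given point outside $E_1$. They move in one direction, by at least $aw$ at each step. Consequently, no point belongs to more than $2/a$ of the intervals $\tau_1^l(I)$, $0\le l<k$.

Fix $x_0\in I$ and put
$$\theta=\int_Jc(x_0,y)\,dy,\qquad v(y)=(\mathbf 1_J(y)-\theta)\,c(x_0,y),\qquad \Lambda(g)=\int_I\int_0^1v(y)g(x,y)\,dy\,dx .$$
Then $\int v=0$ and $\int v^2\le K|J|$. We use three estimates.

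First, any $g\in\mathcal H$ is orthogonal to $\mathbf 1_{I\times(0,1]}$, and $|c(x,y)-c(x_0,y)|\le Kw$ for $x\in I$. Hence
$$|\langle\mathbf 1_\Sigma,g\rangle-\Lambda(g)|\le Kw|\Sigma|^{1/2}\|g\|,\qquad g\in\mathcal H.\tag{5.10}$$

Second, $\Lambda(\nu)=|I|\int v\nu_2$ for $\nu\in\mathcal N$, so
$$|\Lambda(\nu)|\le K(w|\Sigma|)^{1/2}\|\nu\|,\qquad\nu\in\mathcal N.\tag{5.11}$$

Third, $2k\rho_n\le1$ for large $n$, so each $\tau^l$ with $l<k$ is a $1$-map. A change of variables, the Cauchy–Schwarz inequality and the bound on overlaps give, for all $g\in L^2(C)$,
$$\sum_{l=0}^{k-1}|\Lambda(g\circ\tau^l)|\le K|\Sigma|^{1/2}\sum_{l=0}^{k-1}\|g\,\mathbf 1_{\tau_1^l(I)\times(0,1]}\|\le K\Big(\frac{k|\Sigma|}{a}\Big)^{1/2}\|g\|.\tag{5.12}$$

Now let $g\in\mathcal H$. We can write $g\circ\tau-g=Dg+\nu$, with $\nu\in\mathcal N$ and $\|\nu\|\le K\|g\|$. Telescoping, as in the proof of the mean ergodic theorem, gives
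$$g=\frac1k\sum_{l=0}^{k-1}g\circ\tau^l-\sum_{l=0}^{k-1}\Big(1-\frac{l+1}k\Big)(Dg+\nu)\circ\tau^l .$$
Apply $\Lambda$. Use (5.12) for $g$ and for $Dg$, and (5.11) for each $\nu\circ\tau^l$. Together with (5.10), and since $k^3w\le1$ for large $n$, this yields
$$\langle\mathbf 1_\Sigma,g\rangle^2\le\frac{K|\Sigma|}{ak}\big(\|g\|^2+k^2\|Dg\|^2\big).$$
For $g=Q\Pi\mathbf 1_\Sigma$, both $\langle\mathbf 1_\Sigma,g\rangle$ and $\|g\|^2+k^2\|Dg\|^2$ equal $\operatorname{Var}Y(\Sigma)$. This proves (5.9).

*Step 3: a maximizer of $Y$ has many useful boxes.* From a countable dense subset of $\mathcal A_n$, choose $\hat f=\sum_i\sigma_i\mathbf 1_{B_i}$, measurably in $Y$, with $Y(\hat f)\ge\sup_{\mathcal A_n}Y-1/n$. Let $0<b<1/2$. Call a box $B=I\times J$ with $|I|\le|J|$ *useful* if
$$\frac bL\le|B|\le\frac1{bL},\qquad I\not\subset E_1,\qquad |J|\le1-b .$$
When $|I|>|J|$, exchange the coordinates in this definition. We divide the other boxes of $\hat f$ into three groups, and bound the expected contribution of each group to $Y(\hat f)$ by Lemma 7(a).

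- The boxes of area less than $b/L$, together with those whose short side lies in the corresponding set $E_j$, have total area at most $3b$. They contribute at most $Kb^{1/4}\sqrt L$.
- Fewer than $bL$ boxes have area greater than $1/(bL)$. They contribute at most $K\sqrt{bL}$.
- Consider the remaining boxes with $|I|\le|J|$ and $|J|>1-b$. Each $J$ contains $1/2$, so the intervals $I$ are disjoint. Since $Y$ vanishes on $\mathcal N$, we have $Y(I\times J)=-Y(I\times((0,1]\setminus J))$. The sets on the right form at most $2L$ disjoint boxes of total area at most $b$. The contribution is at most $Kb^{1/4}\sqrt L$, and the same holds with the coordinates exchanged.

Let $\Omega$ be the event that $\hat f$ has more than $bL$ useful boxes. Outside $\Omega$, the useful boxes contribute at most $\sup_{\mathcal F_{\lfloor bL\rfloor}}Y$. On $\Omega$, they contribute at most $\sup_{\mathcal F_L}Y$. By (5.8), Lemma 7(a) and the Cauchy–Schwarz inequality,
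$$\kappa_1\sqrt L/2-1/n\le Kb^{1/4}\sqrt L+K\sqrt{L\,\mathbb P(\Omega)} .$$
We now fix $b$ so small that $Kb^{1/4}\le\kappa_1/4$. Then $\mathbb P(\Omega)\ge\kappa_2>0$, where $b$ and $\kappa_2$ depend only on $C$.

*Step 4: trimming the useful boxes.* Let $B_i=I\times J$ be useful, say with $|I|\le|J|$. Let $\Sigma_i=I'\times J$, where $I'$ is the rightmost part of $I$ of length $\min(w,|I|)$. Then $B_i\setminus\Sigma_i$ is admissible or empty, also in the grid case.

For large $n$, $|I|\le(bL)^{-1/2}\le a/4$, so $\Sigma_i$ is a slab. Since $|J|\ge(b/L)^{1/2}$ and $L=o(n)$,
$$|\Sigma_i|\ge\min\{w(b/L)^{1/2},\,b/L\}=b^{1/2}(nL)^{-1/2}.\tag{5.13}$$
By (5.1) and (5.9), $\operatorname{Var}V(\Sigma)\ge\underline c\,b|\Sigma|/4$ for each possible value $\Sigma$ of $\Sigma_i$. Let $\Omega'$ be the event of Lemma 7(b) for $Y$. On $\Omega'$, (5.9) gives
$$|Y(\Sigma_i)|\le K\{|\Sigma_i|/(aM)\}^{1/2}+1/n .$$

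If $\xi$ is centered normal with variance $s^2$, then $\mathbb E(\xi-y)_+\ge s/\sqrt{2\pi}-|y|$. Choose $M$ large, and use (5.13) to absorb the term $1/n$. On $\Omega'$, every useful box then satisfies
$$\mathbb E\big[\{-\sigma_i(Y+V)(\Sigma_i)\}_+\,\big|\,Y\big]\ge\kappa_3(nL)^{-1/4},$$
with $\kappa_3>0$ depending only on $C$.

Any collection of the slabs $\Sigma_i$ can be removed from $\hat f$ without leaving $\mathcal A_n$. Therefore
$$\sup_{\mathcal A_n}(Y+V)\ge(Y+V)(\hat f)+\sum_{i\ \mathrm{useful}}\{-\sigma_i(Y+V)(\Sigma_i)\}_+ .$$
By independence, $\mathbb EV(\hat f)=0$. Taking expectations, and keeping the sum only on $\Omega\cap\Omega'$, we get
$$\varphi(1)\ge\varphi(0)-1/n+(\kappa_2-K/n)\,bL\,\kappa_3(nL)^{-1/4}.$$
Since $L(nL)^{-1/4}=\Delta_n$, the proposition follows from (5.7). ∎

We can now prove the theorem. Let $U_j(a)$ be the closed $a$-neighborhood in $[0,1]$ of $\{t:|\mathbb B_j^*(t)|\le2a\}$. As $a\downarrow0$, these sets decrease to the zero set of $\mathbb B_j^*$, which has measure zero almost surely. Given $\delta>0$, choose $a$ so that, with probability at least $1-\delta$,
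$$|U_j(a)|\le b\quad\text{and}\quad\|\mathbb B_j^*\|_\infty\le1/(2a),\qquad j=1,2.$$
On this event, $E_j(\tau_n,a)\subset U_j(a)$ as soon as the left side of (5.6) is at most $a$. Proposition 11 gives
$$\liminf_{n\to\infty}\mathbb P\{m_n(\tau_n)-m_n\ge\kappa(a)\Delta_n/\log^2n\}\ge1-\delta .$$

By (A2) and (2.1),
$$e_n=1+\Delta_n(L/n)^{1/12}\log n=o(\Delta_n/\log^2n).$$
We may enlarge $\gamma_n$ so that $\gamma_n/e_n\to\infty$. Since $\delta$ is arbitrary, Proposition 10 shows that, with probability tending to one,
$$\mathbb T_n<m_n+\gamma_n-1\qquad\text{and}\qquad\mathbb T_n^*>m_n+2\gamma_n+1 .$$
This proves the first claim. It also gives $\mathbb Ep_n\to1$, and hence $p_n\to1$ in probability. The function $g(x)=\max\{-1,\min(1,x-m_n-\gamma_n)\}$ shows that $d_n\to2$. ∎

### 5.3. Proof of Theorem 2

Let $S_n^*,S_n^{**}$ be the copies of $S_n$ built from $\mathbb B^*,\mathbb B^{**}$. The three variables are independent and have bounded variances.

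The maps $q,q^*,q^{**}$ are uniformly within $O_P(n^{-1/2})$ of the identity. Applying one of them to the corners of an admissible box changes its indicator by a signed sum of indicators of four boxes, each of area $O_P(h_nn^{-1/2})$. By Lemma 7(b), and (5.3) with $\eta=\varepsilon/4$,
$$(\mathbb T_n,\mathbb T_n^*,\mathbb T_n^{**})=(S_n,S_n^*,S_n^{**})+O_P(r_n).\tag{5.14}$$
This gives the first claim.

For (i) we use two replicates, a device of Hoeffding; see Bücher and Kojadinovic (2019). Fix a bounded Lipschitz function $g$, and put $g_n=g(\cdot-\mathbb ES_n)$ and $\bar g_n=\mathbb Eg_n(S_n)$. By (5.14), $\mathbb Eg_n(\mathbb T_n)-\bar g_n\to0$ and
$$\mathbb E\{\mathbb E^*g_n(\mathbb T_n^*)-\bar g_n\}^2=\mathbb E\big[\{g_n(\mathbb T_n^*)-\bar g_n\}\{g_n(\mathbb T_n^{**})-\bar g_n\}\big]\to0 .$$
Both $\mathbb T_n-\mathbb ES_n$ and $\mathbb T_n^*-\mathbb ES_n$ are tight. The class of functions in the definition of $d_n$ is translation invariant, and is totally bounded on each compact interval. Hence $d_n\to0$.

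For (ii) we first show that, uniformly in $x>0$,
$$\sup_t\mathbb P\{|S_n-t|\le x\}\le Kxh_n\sqrt L+o(1).\tag{5.15}$$
We rescale part of the noise, in the spirit of Chatterjee (2019). Let $0<b<1$ and $N=\lceil Lh_n/b\rceil$. For $f\in\mathcal A_n$, round all corners down to multiples of $1/N$ to get $\bar f\in\mathcal F_L$. Since $1/N\le h_n$, we have $\|f-\bar f\|^2\le KLh_n/N\le Kb$.

Let $\zeta$ be a standard normal vector, of dimension at most $N^2$, whose coordinates span the same space as the values of $\mathbb G$ on the cells of this grid. The field $Y=\mathbb G-\mathbb E[\mathbb G\mid\zeta]$ is dominated and independent of $\zeta$, and $Y(\bar f)=0$. By Lemma 7(a), we can fix $b$ so that $\mathbb E\sup_{\mathcal A_n}Y\le\kappa_1\sqrt L/4$. By Lemma 8, $\mathbb ES_n\ge\kappa_1\sqrt L-K$. Let $R$ be the Euclidean length of $\zeta$. With probability tending to one,
$$S_n-\sup_{\mathcal A_n}Y\ge\kappa_1\sqrt L/2\qquad\text{and}\qquad R\le2N.$$

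Given $Y$ and $\zeta/R$, we have $S_n=s(R)$ for a convex function $s$ with $s(0)=\sup_{\mathcal A_n}Y$. On the set $\{0\le r\le2N:s(r)-s(0)\ge\kappa_1\sqrt L/2\}$, the slope of $s$ is at least $\kappa_1\sqrt L/(4N)$. The conditional law of $R$ is a chi distribution, whose density is bounded by an absolute constant. This proves (5.15).

Let $G_n$ be the distribution function of $S_n$. By (5.14), (5.15) and the assumption in (ii), the variables $G_n(\mathbb T_n)$, $G_n(\mathbb T_n^*)$ and $G_n(\mathbb T_n^{**})$ converge jointly to independent uniform variables. The second moment argument above, together with monotonicity, gives
$$\sup_{0\le t\le1}\big|\mathbb P^*\{G_n(\mathbb T_n^*)\le t\}-t\big|=o_P(1).$$
Now $p_n$ lies between $\mathbb P^*\{G_n(\mathbb T_n^*)>G_n(\mathbb T_n)\}$ and $\mathbb P^*\{G_n(\mathbb T_n^*)\ge G_n(\mathbb T_n)\}$. Thus $p_n=1-G_n(\mathbb T_n)+o_P(1)$. ∎

### 5.4. Proof of Proposition 4

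In each coordinate, let $\chi_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends $i/(n+1)$ to the $i$th order statistic. The largest uniform spacing is $O_P(n^{-1}\log n)$, and hence so is $\|\chi-q\|_\infty$. By Lemma 7(b) and (5.3),
$$\|\mathbb Z_n-\mathbb G\circ\chi\|_\infty=O_P(n^{-1/2+\eta}).$$
The map $\chi$ permutes the families of $L$ disjoint boxes. So the supremum of $\mathbb G\circ\chi$ over $\mathcal F_L$ is exactly $S_n$. ∎

### 5.5. Proof of Theorem 5

Since $e_n=o(\sqrt L)$, Lemma 8 and Proposition 10 give
$$\mathbb T_n^*/\mathbb T_n=m_n(\tau_n)/m_n+o_P(1).$$
By (5.5), $\|\Pi(g\circ\tau_n-g)\|\le(2+K\rho_n)\|\Pi g\|$. The upper bound $\sqrt5$ follows from (G1).

For $f\in\mathcal F_L$ we have $\|f\circ\tau_n-f\|^2\le KL\|\tau_n-\mathrm{Id}\|_\infty=O_P(L/\sqrt n)$. If $L=o(\sqrt n)$, Lemma 7(a) gives $m_n(\tau_n)-m_n=o_P(\sqrt L)$, so the ratio tends to one.

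For the lower bounds, let $\mu_\ell=\mathbb E\sup_{\mathcal F_\ell}\mathbb W$, so that $m_n=\mu_L$. Fix $0<b<1/3$. By Lemma 7(a), we can choose $\ell$ with
$$\mu_\ell/\sqrt\ell\ge(1-b)\sup_{i\ge1}\mu_i/\sqrt i .$$
Cut the square into $N=\lfloor L/\ell\rfloor$ equal strips $I\times(0,1]$. Let $\tau$ be a $2\rho_n$-map. Call a strip *displaced* if $|\tau_1(x)-x|>1/N$ for all $x\in I$, and let $\vartheta(\tau)$ be the proportion of displaced strips.

Put $\Pi_2g(x,y)=g(x,y)-\int_0^1g(x,y')\,dy'$. If $g$ vanishes for $x$ outside a set of measure $s$, then
$$\|\Pi g\|^2=\|\Pi_2g\|^2-\int_0^1\Big(\int_0^1\Pi_2g\,dx\Big)^2dy\ge(1-s)\|\Pi_2g\|^2 .$$
Also, (5.5) holds for $\Pi_2$, by the same proof.

Let $g$ be supported in a displaced strip, and let $\tilde g$ be its rescaling to the unit square. The functions $\Pi_2g$ and $\Pi_2(g\circ\tau)$ are supported in disjoint strips of total width at most $3/N$. Therefore, uniformly in $g$ and $\tau$,
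$$\|\Pi g\|^2+\|\Pi(g\circ\tau-g)\|^2\ge(3-o(1))\|\Pi_2g\|^2\ge(3-o(1))\|\Pi\tilde g\|^2/N .$$
By (G1), the best $\ell$ boxes in a displaced strip contribute at least $(\sqrt3-o(1))\mu_\ell/\sqrt N$ in expectation. Summing over the displaced strips gives
$$m_n(\tau)/m_n\ge(\sqrt3-o(1))(1-b)\,\vartheta(\tau).\tag{5.16}$$

If $L/\sqrt n\to\infty$, then $\vartheta(\tau_n)\to1$ in probability. This follows from (5.6), because the zero set of $\mathbb B_1^*$ is closed and has measure zero. Since $b$ is arbitrary, we obtain the lower bound $\sqrt3$.

Finally, suppose that $L\ge\lambda\sqrt n$ along a subsequence, with $\lambda>0$, and take $b=1/20$. With positive probability, $\mathbb B_1^*>3\ell/\lambda$ on $[b,1-b]$. Since $1/N\le2\ell/(\lambda\sqrt n)$, (5.6) shows that $\vartheta(\tau_n)\ge1-3b$ with probability bounded away from zero. The right side of (5.16) then exceeds $4/3$ for large $n$. So the ratio does not tend to one. ∎

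### 5.6. Proof of Corollary 6

Every $f\in\mathcal A_n$ satisfies $|f|\le1$. By (A4),
$$|\widehat{\mathbb T}_n-\mathbb T_n|+|\widehat{\mathbb T}_n^*-\mathbb T_n^*|\le\sqrt n\int|c_{\hat\theta}-c_{\theta_0}|+\sqrt n\int|c_{\hat\theta^*}-c_{\hat\theta}|=O_P(1).$$
Since $e_n\ge1$, Proposition 10 holds for $\widehat{\mathbb T}_n$ and $\widehat{\mathbb T}_n^*$. The proof of Theorem 1 then applies without change. ∎

## Appendix A

Let $\xi,\xi'$ be separable, bounded, centered Gaussian processes on the same index set. The following facts are standard; see Boucheron, Lugosi and Massart (2013) and van der Vaart and Wellner (1996). The constants are absolute.

- **(G1)** (Sudakov–Fernique) If $\operatorname{Var}(\xi_s-\xi_t)\le\operatorname{Var}(\xi_s'-\xi_t')$ for all $s,t$, then $\mathbb E\sup\xi\le\mathbb E\sup\xi'$.
- **(G2)** $\operatorname{Var}(\sup_t\xi_t)\le\sup_t\operatorname{Var}\xi_t$.
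- **(G3)** (Dudley) Suppose that $\operatorname{Var}(\xi_s-\xi_t)\le d(s,t)^2$ for a semimetric $d$ with covering numbers $N(\cdot)$. Then $\mathbb E\sup_{d(s,t)\le r}|\xi_s-\xi_t|\le K\int_0^r\sqrt{\log N(x)}\,dx$.
- **(G4)** (Dudley, Haussler) For any probability measure and $0<t\le1$, the indicators of a class of sets of VC dimension $v\ge1$ can be covered by $(K/t)^{Kv}$ balls of $L^2$ radius $t$.

## Appendix B

**Theorem 12.** *There is an absolute constant $K$ such that, for each $m\ge2$, the empirical process $\alpha_m$ of $m$ independent uniform points in $[0,1]^2$ can be coupled with a Brownian bridge $\beta$ so that*
$$\mathbb P\big\{\sqrt m\,\|\alpha_m-\beta\|_\infty>(K\log m+x)\log m\big\}\le Ke^{-x/K},\qquad x>0 .$$

*Proof.* See Tusnády (1977), and Castelle and Laurent-Bonvalot (1998) for a complete proof. ∎

**Proposition 13.** *There is an absolute constant $K$ such that, given $\ell\ge1$ disjoint boxes, the square can be cut recursively by horizontal and vertical lines into at most $K\ell$ half-open rectangular cells, each of which meets at most one of the boxes.*

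*Proof.* See Paterson and Yao (1992) and Berman, DasGupta and Muthukrishnan (2002). ∎
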